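# The Complexity of Following Accelerated Markov Chain Monte Carlo Flows on Discrete States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou, Liu, Zuo and Li add momentum to the Metropolis–Hastings (MH) algorithm through four damped Hamiltonian flows on the probability simplex. Their implementation keeps particles on every state, and they ask for single-chain approximations and efficient score estimation. We prove worst-case obstructions to both, for constant damping and a uniform initial distribution. For the `log-Fisher` flow on hypercubes of arbitrarily large dimension $L$, with asymptotically critical damping, every algorithm that evaluates the target at $2^{L^{c}}$ states misses the flow by $1-o(1)$ in total variation, on some target for which MH mixes rapidly. For targets given by circuits, sampling any of the four flows, or estimating its scores, to inverse-polynomial accuracy is BQP-hard. For the `KL` and `log-Fisher` flows, sampling is BQP-hard even at error $1/4$. For the linear `Chi-squared` flow and targets with bounded weight ratios we give matching upper bounds. Estimating expectations is BQP-complete, and sampling with damping $\gamma\le1/10$ to error $\delta\le\gamma^{C}$, at times up to $1/\delta$, has query complexity $\delta^{-\Theta(1/\gamma)}$. The main tool is a linearization theorem for random targets that holds uniformly over exponentially many states.

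**Keywords:** Markov chain Monte Carlo; Nesterov acceleration; Wasserstein Hamiltonian flows on graphs; discrete scores; query complexity; BQP.

**AMS MSC:** 65C05, 60J22, 68Q12, 68Q17, 49Q22

## 1 Introduction

The MH algorithm has two descriptions. It is a single random walker that needs only ratios of the target probabilities. It is also a curve of distributions, the gradient flow of the Kullback–Leibler divergence in a discrete Wasserstein metric (Maas, 2011). The first description makes MH usable on exponentially large spaces. The second invites ideas from optimization.

One such idea is Nesterov's method, whose continuous-time limit is a damped Hamiltonian system (Su et al., 2016). Taghvaei and Mehta (2019) and Wang and Li (2022) transferred it to densities on $\mathbb R^d$. Zhou et al. (2025) developed the discrete theory, called accelerated MCMC (aMCMC), and proposed the four flows in Table 1.

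These flows come without a single walker. Their jump rates depend on the current distribution and on a momentum variable at every state, so they are simulated by a swarm that occupies the whole space. For an Ising model with 13 spins, Zhou et al. use $2^{26}$ particles. Among their open problems are single-chain approximations of this dynamics and the efficiency of its score estimation. Both lead to one question:

*Can any efficient algorithm follow an accelerated flow in the way that one MH chain follows the gradient flow?*

We show that the worst-case answer is no. Throughout, the damping $\gamma$ is constant and the flow starts from the uniform distribution.

1. **Unconditional lower bounds** (Theorems 3 and 4). On $\{0,1\}^m$ with $\gamma=O(1/m)$, following any of the four flows to a suitable inverse-polynomial accuracy requires $2^m/\mathrm{poly}(m)$ evaluations of the target. For `log-Fisher`, the method that Zhou et al. mainly use, stretched-exponentially many evaluations are needed even for total variation error $0.99$.
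2. **Hardness for explicit targets** (Theorem 7). An efficient classical sampler or score estimator for any of the flows would simulate every quantum computation. This covers methods that inspect the formula for the target, such as learned score models. The hard instances have polynomial relaxation time and essentially critical damping.
3. **Matching upper bounds for `Chi-squared`** (Proposition 8, Theorem 9 and Corollary 10). For targets with bounded weight ratios, a quantum computer estimates expectations along the flow efficiently. Classically, reweighted MH runs sample it to error $\delta$ with $\delta^{-O(1/\gamma)}$ queries, for times up to $1/\delta$. This exponent has the optimal order when $\gamma\le1/10$ and $\delta\le\gamma^C$.

| Flow | mobility $\theta$ | force $\partial\mathcal U/\partial p_x$ | $\alpha$ | BQP-hard at error |
|---|---|---|---|---|
| `Chi-squared` | $1$ | $r_x-1$ | $1/2$ | $1/\mathrm{poly}$ |
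| `KL` | log-mean | $\log r_x$ | $1/2$ | $1/4$ |
| `log-Fisher` | log-mean | $\frac12\sum_yQ_{xy}\big(\log\frac{r_x}{r_y}+1-\frac{r_y}{r_x}\big)$ | $1$ | $1/4$ |
| `con-Fisher` | $1$ | $r_x^{-1}\sum_yQ_{xy}\log\frac{r_x}{r_y}$ | $1$ | $1/\mathrm{poly}$ |

*Table 1: The four flows, with $r=p/\pi$. Forces are given up to an additive constant. Without damping, a Laplacian mode of eigenvalue $\mu$ oscillates near equilibrium at frequency $\mu^\alpha$.*

The reason for these results is that momentum turns a heat equation into a wave equation, and waves interfere. The connection between linear waves and quantum computation is known. Costa et al. (2019) gave a quantum algorithm for the wave equation. Babbush et al. (2023), the closest earlier work, proved that simulating exponentially many coupled harmonic oscillators is BQP-complete. Janzing and Wocjan (2006) encoded quantum circuits in random walks.

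In the hard instances of Babbush et al., the initial data are localized and the output is an energy, which is quadratic in the wave. A sampler reveals only linear statistics of the wave. Our wave must therefore have non-negligible amplitude on much of the state space. It must also remain small at *every* state, because three of the flows are nonlinear and singular at the boundary of the simplex. Energy estimates do not provide this, since a wave can focus by an exponential factor.

Theorem 1 prevents focusing by choosing a random target whose law is invariant under a transitive group. Its proof uses a power series and hypercontractivity, as in the theory of wave equations with random data (Burq and Tzvetkov, 2008; Deng and Hani, 2021). The query argument is modelled on lower bounds for Fourier fishing and Fourier sampling (Aaronson, 2010; Aaronson and Chen, 2017).

Our results do not concern samplers in which each particle carries its own momentum (Diaconis et al., 2000; Jansson et al., 2025; Barboni et al., 2026; Lu, 2026). The laws of those processes solve different equations.

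Section 2 fixes the flows and the models of computation, and Section 3 states the linearization theorem. Sections 4 and 5 contain the lower bounds. Section 6 gives the single-chain scheme, and Section 7 discusses limitations. Two technical proofs are in the appendices.

**Notations.** The state space $V$ has $n$ elements. For functions on $V$, write $\langle u,v\rangle=n^{-1}\sum_xu_xv_x$ and $\|u\|^2=\langle u,u\rangle$. The target is $\pi$, so the circle constant is written $\varpi=3.14\ldots$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Logarithms are natural unless a base is shown.

## 2 Preliminaries

### 2.1 The Accelerated Flows

Let $q$ be a symmetric stochastic candidate kernel and let $\pi>0$. The MH generator has off-diagonal entries $Q_{xy}=q_{xy}\min\{1,\pi_y/\pi_x\}$. Its spectral gap is denoted by $\lambda$. In terms of $r_x=p_x/\pi_x$, the aMCMC equations are

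$$
\begin{aligned}
\dot r_x&=\sum_{y\ne x}Q_{xy}\,\theta(r_x,r_y)(\psi_x-\psi_y),\\
\dot\psi_x&=-\gamma\psi_x-\frac12\sum_{y\ne x}Q_{xy}\,\partial_1\theta(r_x,r_y)(\psi_x-\psi_y)^2-\frac{\partial\mathcal U}{\partial p_x}.
\end{aligned}\tag{1}
$$

The log-mean is $\theta(a,b)=\int_0^1a^\tau b^{1-\tau}d\tau$. We take $p(0)$ uniform and

$$
\psi(0)=-s\,(r(0)-1)\ \text{ if }\theta=1,\qquad \psi(0)=-s\log r(0)\ \text{ for the log-mean}.\tag{2}
$$

The choice $s=1$ is the initialization of Zhou et al., up to an additive constant that does not affect $p$. It is our default. Other values $s\in[0,1]$ are needed only when we form products.

### 2.2 Linearization and Critical Damping

Put $\Lambda=I-q$, whose spectrum lies in $[0,2]$. For a uniform target and $r=1+u$, the linearization of (1) is

$$
\dot u=\Lambda\psi,\qquad\dot\psi=-\gamma\psi-\Lambda^{2\alpha-1}u.\tag{3}
$$

The solution with data $(f,-sf)$ has $u(t)=\Phi_t(\Lambda)f$, where

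$$
\ddot\Phi_t(\mu)+\gamma\dot\Phi_t(\mu)+\mu^{2\alpha}\Phi_t(\mu)=0,\qquad\Phi_0=1,\quad\dot\Phi_0=-s\mu .
$$

When $\mu^{2\alpha}>\gamma^2/4$,

$$
\Phi_t(\mu)=e^{-\gamma t/2}\,\mathrm{Re}\big[\Gamma(\mu)e^{it\Omega(\mu)}\big],\qquad
\Omega=\sqrt{\mu^{2\alpha}-\gamma^2/4},\qquad\Gamma=1+i\,\frac{s\mu-\gamma/2}{\Omega}.\tag{4}
$$

On the eigenspace of $\mu$, the quantity $u^2+\mu^{2-2\alpha}\psi^2$ is nonincreasing. Hence $|\Phi_t|\le2$ on $[0,2]$. Integrating the equation for $\psi$ then shows that the solution operator of (3) has $\ell^2$ norm at most $C(1+t)$.

We call $\gamma_*=2\lambda^\alpha$ the *critical damping*. It is the value Zhou et al. derive for `Chi-squared`. It is also the value they prescribe for the Fisher flows, because their Rayleigh quotient at $p=\pi$ with $\theta=1$ equals $\lambda^2$.

### 2.3 Models of Computation

In the *query model*, a randomized algorithm knows $V,q,\gamma,t$. It may evaluate $\pi_x$ at adaptively chosen states, and all other computation is free. It *follows the flow to error $\delta$* if its output has law within total variation distance $\delta$ of $p(t)$. For example, $M$ particles that inspect their neighbors on $\{0,1\}^m$ for $k$ steps make at most $Mk(m+1)$ queries.

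In the *explicit model*, $V$ is a set of bit strings $\{0,1\}^L$. An instance consists of rational $\gamma$ and $t$, a circuit computing an unnormalized rational weight of each state, and a circuit listing the nonzero entries of each row of $q$. Its *size* is its bit length plus $t+1/\lambda$. It is *regular* if $0.99\le\gamma/\gamma_*\le1.01$ and the flow exists and is strictly positive on $[0,t]$. On such instances, MH follows its own gradient flow and approximately samples $\pi$ in polynomial time.

## 3 The Nonlinear Flows for Random Targets

Let $V$ be a finite group with $n\ge2$, and let $q_{xy}=q(x^{-1}y)$. A *stationary sign field* is a random function $f_x=\sigma_x\xi_{i(x)}$ with the following properties:

- the $\xi_i$ are independent uniform signs, and the signs $\sigma_x$ and indices $i(x)$ are fixed;
- $\sum_xf_x=0$ for every $\xi$;
- the law of $(f_{gx})_{x\in V}$ does not depend on $g\in V$.

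For $0<\varepsilon<1$ it defines the target

$$
\pi_x=(1-\varepsilon f_x)/n.\tag{5}
$$

The weights $\pi_x$ and $\pi_xQ_{xy}$ are within a factor $1\pm\varepsilon$ of their values for the uniform target. If $\lambda_0$ is the gap of $q$, the variational formula for the gap therefore gives

$$
\frac{1-\varepsilon}{1+\varepsilon}\le\frac{\lambda}{\lambda_0}\le\frac{1+\varepsilon}{1-\varepsilon}.\tag{6}
$$

**Theorem 1.** *There is a constant $C_0$ with the following property. Fix one of the four flows, a stationary sign field, $\gamma,s\in[0,1]$, $T\ge1$ and $R\ge C_0T^7\log n$. With probability at least $1-1/n$, for every $0<\varepsilon\le1/(2R)$ the flow with target (5) exists on $[0,T]$ and satisfies, for all $x$ and $t\le T$,*

$$
|np_x(t)-1|\le R\varepsilon,\qquad
\big|np_x(t)-1-\varepsilon\big(\Phi_t(\Lambda)f-f\big)_x\big|\le(R\varepsilon)^2 .\tag{7}
$$

*The same holds if the $\xi_i$ are only $\lceil C_0T\log n\rceil$-wise independent.*

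The proof is in Appendix A. The point is that $R$ is polynomial in $T$ and $\log n$, whereas Gronwall's inequality alone gives $R=e^{CT}$.

For the two log-mean flows, a small discrepancy can be amplified by taking products.

**Lemma 2.** *Consider `KL` or `log-Fisher` on $V^D$, with a product target and the candidate kernel that applies $q$ to a uniformly chosen factor. Let $(r^j,\psi^j)$ solve (1)–(2) on factor $j$, with damping $D^\alpha\gamma$ and $s=D^{\alpha-1}$. Then the solution on $V^D$ with damping $\gamma$ and $s=1$ is*

$$
r_x(t)=\prod_jr^j_{x_j}(t/D^\alpha),\qquad\psi_x(t)=D^{1-\alpha}\sum_j\psi^j_{x_j}(t/D^\alpha).
$$

*The spectral gap of the product is $1/D$ times the smallest gap of a factor.*

**Proof.** The MH rates are those of the factors divided by $D$, which gives the gap. The initial data agree with (2). The log-mean is homogeneous of degree one, so both sides of the first equation in (1) are the sums of the corresponding factor terms multiplied by $D^{-\alpha}$. The function $\partial_1\theta$ and the summands of the `log-Fisher` force depend only on $r_x/r_y$, and $\log r$ is additive. Thus every term of the second equation is the sum of the factor terms multiplied by $D^{1-2\alpha}$. ∎

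## 4 Lower Bounds on the Hypercube

In this section the candidate kernel flips one uniformly chosen bit.

**Theorem 3.** *Fix one of the four flows, a sufficiently large $m$, and $\gamma\in[0,1/10]$. There are a time $T\le2m$ and a family of targets on $\{0,1\}^m$ with $|2^m\pi_x-1|\le1/m$, whose flows exist and are positive on $[0,T]$, such that the following holds. Any algorithm that follows the flow at time $T$ to error $m^{-18}e^{-2\gamma m}$ on the whole family needs more than*

$$
m^{-34}e^{-4\gamma m}\,2^m
$$

*queries in the worst case.*

For the Fisher flows, critical damping is $(4+o(1))/m$. At $\gamma=4/m$, reading the entire target is therefore optimal up to a polynomial factor in $m$.

**Theorem 4.** *Let $m$ be sufficiently large and $L=m^{35}$. Consider `log-Fisher` on $\{0,1\}^L$ with $\gamma=4/L$. There are a time $t\le L$ and a family of targets with MH gap $(2+o(1))/L$, whose flows are positive on $[0,t]$, such that the following holds. For every algorithm making at most $2^{m/2}$ queries, there is a target in the family on which its output law is at total variation distance at least $1-C/m^2$ from $p(t)$.*

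Here $\gamma=(1+o(1))\gamma_*$, and MH mixes on every target of the family in time $O(L^2)$.

### 4.1 A Delocalized Statistic

Let $n=2^m$. Choose $f$ uniformly among the sign functions that change sign when the first bit is flipped. This is a stationary sign field whose independent signs $\xi$ are the $n/2$ values with first bit zero.

**Lemma 5.** *Let $m$ be large and $\gamma\in[0,1/10]$. There are $T\le\varpi m/(4\alpha)$, $\varepsilon\le1/m$, $\eta\ge c\,m^{-16}e^{-\gamma T}$ and a deterministic matrix $W$ such that $g=Wf$ has these properties.*

1. *$\|g\|\le1$, and each $g_x$ is a linear form in $\xi$ with coefficients bounded by $2n^{-1/2}$.*
2. *With probability at least $1-Ce^{-m/2}$, the flow with target (5) exists on $[0,T]$ and*
$$
\tfrac12\le np_x(t)\le\tfrac32,\qquad\max_x|g_x|\le m,\qquad\sum_xp_x(T)g_x\ge\eta .
$$

We call $f$ *good* when the event in part 2 occurs.

**Proof.** The Walsh character of a set $S$ of size $k$ is an eigenfunction of $\Lambda$ with eigenvalue $\mu=2k/m$. Set

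$$
T=\frac{\varpi m}{4\Omega'(1)}=\frac{\varpi m\,\Omega(1)}{4\alpha},\qquad
\rho=e^{-\gamma T/2}\ge e^{-0.08m},\qquad
\varphi=\arg\Gamma(1)+T\Omega(1)-\frac{\varpi m}4 .
$$

Let $W$ multiply characters of size $k$ by $w_k=\cos(\varphi+\varpi k/2)$. Then

$$
W=\mathrm{Re}\left[e^{i\varphi}\,2^{-m}\begin{pmatrix}1+i&1-i\\1-i&1+i\end{pmatrix}^{\otimes m}\right].
$$

Hence $|W_{xy}|\le n^{-1/2}$ and $\|W\|\le1$, which proves part 1.

Consider $Y=\langle(\Phi_T(\Lambda)-I)f,g\rangle$. The Fourier coefficient $\hat f(S)$ vanishes if $1\notin S$, and otherwise has second moment $2/n$. Thus $\mathbb EY=\mathbb E[(\Phi_T(\mu)-1)w_k]$, where $k-1$ has the law $\mathrm{Bin}(m-1,\frac12)$. For this law,

$$
\mathbb Ew_k^2=\tfrac12,\qquad|\mathbb Ew_k|\le2^{-(m-1)/2},\qquad\mathbb E(\mu-1)^2=\tfrac1m,\qquad\mathbb E|\mu-1|^3=O(m^{-3/2}).
$$

The event $|\mu-1|>1/2$ has probability $O(e^{-m/8})=o(\rho)$. On its complement, (4) gives

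$$
\Phi_T(\mu)/\rho=|\Gamma(1)|\cos(\varphi+\varpi k/2+\Delta)+O(|\mu-1|),
$$

where $\Delta=T[\Omega(\mu)-\Omega(1)-\Omega'(1)(\mu-1)]$.

The ratio $|\Omega''(1)/\Omega'(1)|$ equals $1/(2\Omega(1)^2)$ for $\alpha=1/2$ and $\gamma^2/(4\Omega(1)^2)$ for $\alpha=1$. It is at most $0.502$ in both cases. By Taylor's theorem, the expectation of $|\Delta|$ on $\{|\mu-1|\le1/2\}$ is at most $0.502\varpi/8+o(1)<1/5$. Since $|\Gamma(1)|\ge1$,

$$
\mathbb EY\ge\rho\big(\tfrac12-\tfrac15-o(1)\big)\ge\rho/4 .
$$

The variable $Y$ is a quadratic form in $n/2$ independent signs, with operator norm at most $6/n$. Its variance is at most twice its squared Hilbert–Schmidt norm, hence at most $36/n$. Therefore

$$
\mathbb P(Y<\rho/5)\le C/(n\rho^2)\le Ce^{-m/2}.
$$

Apply Theorem 1 with $R=C_0T^7\log n\le Cm^8$ and $\varepsilon=\rho/(30R^2)$. Since $\langle1,g\rangle=0$ and $\|g\|\le1$, whenever (7) holds and $Y\ge\rho/5$ we obtain

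$$
\sum_xp_x(T)g_x\ge\frac{\varepsilon\rho}5-(R\varepsilon)^2=\frac{\rho^2}{180R^2}=:\eta .
$$

Finally, Hoeffding's inequality gives $\mathbb P(\max_x|g_x|>m)\le2ne^{-m^2/4}$. ∎

### 4.2 What an Algorithm Can See

Run an algorithm on the random target (5). Write $g_x=g_x'+g_x''$, where $g'_x$ contains the terms whose signs were queried.

**Lemma 6.** *If at most $N\le\eta^2n/(256m)$ signs are queried, then*

$$
\mathbb E\max_xg'_x\le\eta/4,\qquad\mathbb P\big(\max_xg'_x>\eta/4\big)\le e^{-m}.
$$

*Given the algorithm's randomness and the answers it received, $g''_X$ has mean zero and variance at most $2$ at the output $X$.*

**Proof.** Each newly queried sign is uniform given the past. For fixed $x$, the variable $g_x'$ is therefore a sum of at most $N$ martingale differences bounded by $2n^{-1/2}$. It is sub-Gaussian with variance proxy $v=4N/n$. The expectation and the probability in the statement are at most $\sqrt{2v\log n}$ and $ne^{-\eta^2/(32v)}$, respectively.

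The conditioning determines $X$ and leaves the unqueried signs independent and uniform. The squares of their coefficients sum to at most $2$. ∎

**Proof of Theorem 3.** Take the targets (5) with $f$ good. For large $m$, the stated error is at most $\eta/(4m)$ and the stated number of queries is at most $\eta^2n/(256m)$.

Suppose an algorithm meets both bounds on this family. On other targets, stop it after the same number of queries. Lemma 6 gives $\mathbb Eg_X\le\eta/4$.

For every good $f$, however, $\mathbb E[g_X\mid f]\ge\eta-2m\cdot\eta/(4m)=\eta/2$. Since $\mathbb E\max_xg_x^2\le Cm$, the remaining $f$ contribute at most $C\sqrt m\,e^{-m/4}$ in absolute value. This is $o(\eta)$, because $\eta\ge c\,m^{-16}e^{-0.16m}$. Hence $\mathbb Eg_X\ge(\frac12-o(1))\eta$, a contradiction. ∎

**Proof of Theorem 4.** Split the $L$ bits into $D=m^{34}$ blocks of size $m$. Apply Lemma 5 with damping $4/m$, so that $\eta\ge c\,m^{-16}$. Choose independent fields $f^1,\dots,f^D$ and take the product of their targets. The family consists of the products in which every field is good, an event of probability $1-o(1)$.

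By Lemma 2, the flow at $t=DT\le L$ is the product of the block flows at time $T$. The claim about the gap follows from (6).

Put $\bar g(x)=D^{-1}\sum_jg^j_{x_j}$. For a target in the family, $\bar g$ has mean at least $\eta$ and variance at most $2/D$ under $p(t)$. Thus $p(t)$ gives mass $1-O(m^{-2})$ to $\{\bar g>\eta/2\}$.

Let each query reveal the corresponding sign in every block, which can only help the algorithm. The argument of Lemma 6 applies to each block. Except with probability $De^{-m}$, all queried parts are at most $\eta/4$. The unqueried parts at the output are conditionally independent and centered, with variance at most $2$. Hence

$$
\mathbb P\big(\bar g(X)>\eta/2\big)\le De^{-m}+\frac{32}{D\eta^2}=O(m^{-2}).
$$

By averaging, the same bound holds, up to a factor two, for some target in the family. ∎

## 5 Accelerated Flows and Quantum Computation

BPP and BQP denote the promise problems solvable with bounded error in randomized and in quantum polynomial time.

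**Theorem 7.** *Fix one of the four flows. Suppose that a randomized algorithm performs one of the following tasks on all regular instances, in time polynomial in the size and in $1/\delta$. Then $\mathrm{BPP}=\mathrm{BQP}$.*

1. *Estimate $\sum_xh_xp_x(t)$ to error $\delta$, for a given circuit $h:V\to\{\pm1\}$.*
2. *Follow the flow to error $\delta$.*
3. *Estimate the score $\log(p_y(t)/p_x(t))$ with mean absolute error $\delta$, for uniform $x$ and $y\sim q_{x\cdot}$.*
4. *For `KL` or `log-Fisher`, follow the flow to error $1/4$.*

*Each task is BQP-hard under randomized polynomial-time reductions. Tasks 1–3 remain so for targets with $\max\pi\le4\min\pi$.*

**Proof.** Let $C_1$ be a large absolute integer. The constants in the $O(\cdot)$ terms below do not depend on it.

*Step 1: a clock Hamiltonian.* Hadamard and Toffoli gates, with NOT gates to prepare the input, are universal for BQP (Aharonov, 2003). Amplify a given computation to error $0.01$. Run it, apply the sign $+1$ to accepting states and $-1$ to the others, and undo it. This gives $U=U_N\cdots U_1$, with real orthogonal gates on at most three qubits, such that $\langle0|U|0\rangle\ge0.98$ on yes-instances and $\langle0|U|0\rangle\le-0.98$ on no-instances. Pad with identities so that $4$ divides $N$.

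Add a binary clock register and let $m$ be the total number of qubits. Following Feynman (1985) and Peres (1985), put

$$
H=\frac12\sum_{k=1}^N\sqrt{k(N+1-k)}\,\Big(|k\rangle\langle k-1|\otimes U_k+|k-1\rangle\langle k|\otimes U_k^{\top}\Big).
$$

On the vectors $|k\rangle\otimes U_k\cdots U_1|0\rangle$, this has the same matrix as $\frac12\sum_{j\le N}X_j$ on the symmetric subspace of $N$ qubits. Here $X$ and $Z$ are the real Pauli matrices. Let $e=|0\rangle|0\rangle$ and $e'=|N\rangle|0\rangle$. Since $\exp(\pm i\varpi X/2)=\pm iX$ and $i^N=1$,

$$
e'^{\top}\cos(\varpi H)\,e=\langle0|U|0\rangle,\qquad\sin(\varpi H)\,e=0.\tag{8}
$$

Let $G=\{\pm X^aZ^b:a,b\in\{0,1\}^m\}$ be the real Pauli group. Each summand of $H$ is real symmetric and acts on $\log_2N+O(1)$ qubits. It is therefore a combination of polynomially many symmetric elements of $G$. Absorbing signs into those elements and rounding, we compute in polynomial time

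$$
\widetilde H=\sum_jb_jP_j,\qquad b_j\in\mathbb Q_{>0},\quad P_j=P_j^\top\in G,\quad\|\widetilde H-H\|\le1/C_1 .
$$

The integer $B=\lceil1+\sum_jb_j\rceil$ is polynomial in $N$.

*Step 2: the candidate kernel.* Set

$$
K=C_1B^2,\qquad\kappa=\frac1{2\alpha K},\qquad\gamma=\frac2{C_1mK},\qquad\lambda_0=(\gamma/2)^{1/\alpha},
$$

and choose a rational $T$ within $1/C_1$ of $2\varpi K$.

Let $V=G\times\mathbb Z_2$, encoded by $2m+2$ bits. Let $\nu$ be the uniform law on $\{\pm X_i,\pm Z_i:i\le m\}$. One step of $q$ does the following:

- with probability $\kappa b_j$, it multiplies on the right by $P_j$;
- with probability $\lambda_0/2$, it flips the $\mathbb Z_2$ coordinate;
- with the remaining probability, which is at least $1/2$, it multiplies on the right by a sample from $\nu$.

Each move is its own inverse, so $q$ is symmetric.

The $\nu$-walk annihilates functions that are odd under $x\mapsto-x$. On even functions it is the simple random walk on $\{0,1\}^{2m}$, with gap $1/m$. Since $\lambda_0\le1/(2m)$, the gap of $q$ is $\lambda_0$. Thus $\gamma$ is critical for $q$. This is the only purpose of the extra bit.

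*Step 3: the target.* For $\xi\in\{\pm1\}^{2^m}$ and $v\in\mathbb R^{2^m}$, define

$$
(\mathcal Jv)_x=\xi^\top x\,v,
$$

where $x\in V$ acts through its component in $G$. The average of $x^\top\xi\xi^\top x$ over $G$ commutes with all Pauli matrices and has trace $2^m$, so it is the identity. Hence $\mathcal J$ is an isometry. The definition of $q$ gives

$$
\Lambda\mathcal J=\mathcal J\big((1-\lambda_0/2)I-\kappa\widetilde H\big).\tag{9}
$$

Put $f=\mathcal Je$ and $h=\mathcal Je'$. The elements of $G$ are signed permutation matrices. So $f$ and $h$ are sign functions, odd under $x\mapsto-x$, and each value depends on one coordinate of $\xi$. Left translation by $g$ replaces $\xi$ by $g^\top\xi$. Thus $f$ is a stationary sign field when the $\xi_i$ are independent.

Take $R=\lceil C_0T^7\log n\rceil$, $\varepsilon=1/(10R^2)$ and the target (5). Let $\xi$ be $\lceil C_0T\log n\rceil$-wise independent. Such signs are obtained from one bit of a random polynomial of that degree over $\mathbb F_{2^m}$, so $f$ and $h$ have polynomial-size circuits. By Theorem 1 and (6), with probability at least $0.99$ the instance is regular and satisfies (7).

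*Step 4: reading the answer.* Let $E$ be an eigenvalue of $\widetilde H$, so $|E|\le B$, and put $\mu=1-\lambda_0/2-\kappa E$. We have

$$
\Omega(\mu)=1-\alpha\kappa E+O(\kappa^2B^2+\gamma),\qquad T(\kappa^2B^2+\gamma)=O(1/C_1).
$$

Hence $T\Omega(\mu)=2\varpi K-\varpi E+O(1/C_1)$. By (4), for every $s\in[0,1]$,

$$
\Phi_T(\mu)=\cos(\varpi E)+s\sin(\varpi E)+O(1/C_1).
$$

Together with (8), (9) and $\langle h,f\rangle=0$, this shows that $\langle h,\Phi_T(\Lambda)f-f\rangle$ is within $0.1$ of $\langle0|U|0\rangle$ when $C_1$ is large. Since $(R\varepsilon)^2=\varepsilon/10$, (7) yields

$$
\sum_xh_xp_x(T)\ge0.7\varepsilon\ \text{ on yes-instances},\qquad\sum_xh_xp_x(T)\le-0.7\varepsilon\ \text{ on no-instances}.\tag{10}
$$

Task 1 with $\delta=\varepsilon/8$ decides between these cases. So does Task 2, using $O(\varepsilon^{-2})$ samples.

For Task 3, recall that the $\nu$-walk is symmetric and annihilates $h$. For uniform $x$ and $a\sim\nu$, it follows that

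$$
\mathbb E\big[h_x\log(p_x(T)/p_{xa}(T))\big]=\langle h,\log(np(T))\rangle .
$$

By (7), this is within $(R\varepsilon)^2=\varepsilon/10$ of the sum in (10). Since $q\ge\nu/2$, a score error $\delta=\varepsilon/8$ changes the left side by at most $\varepsilon/4$. Averaging again decides the instance.

For Task 4, take the product of $D=(100/\varepsilon)^2$ identical copies, with damping $\gamma/D^\alpha$ and time $D^\alpha T$. Apply Steps 3 and 4 to one factor with $s=D^{\alpha-1}$. By Lemma 2 the product is regular and its flow is the product of the factor flows. By (10) and Chebyshev's inequality, $\sum_jh_{x_j}$ has the correct sign with probability at least $0.99$ under that flow. One sample with error $1/4$ gives the correct answer with overall probability at least $0.73$. ∎

For the linear flow the classification is exact.

**Proposition 8.** *For `Chi-squared`, on regular instances with $\max\pi\le4\min\pi$, Task 1 is solvable in quantum polynomial time. Its decision version is therefore BQP-complete under randomized reductions.*

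**Proof.** For every target, this flow is linear and $r(t)=\Phi_t(-Q)r(0)$. Scale the weights $w\propto\pi$ so that one of them equals $1$. Let $P=I+Q$ and $S_{xy}=\sqrt{P_{xy}P_{yx}}$. By reversibility,

$$
\sum_xh_xp_x(t)=\big\langle h\,w^{1/2},\ \Phi_t(I-S)\,w^{-1/2}\big\rangle .
$$

The matrix $S$ has an efficient block encoding (Szegedy, 2004). Up to constant factors, so do the bounded diagonal matrices $hw^{1/2}$ and $w^{-1/2}$.

The entire function $z\mapsto\Phi_t(1-z)$ is bounded by $2$ on $[-1,1]$ and by $Ce^{Ct}$ on $|z|\le2$. Its Taylor polynomial of degree $O(t+\log(1/\delta))$ therefore approximates it to error $\delta/100$ on $[-1,1]$.

A real polynomial of degree $d$, bounded by $1/2$ on $[-1,1]$, can be applied to a block-encoded Hermitian matrix with $O(d)$ uses of the encoding (Gilyén et al., 2019). Apply this after rescaling by a constant, and use the Hadamard test on the uniform superposition. ∎

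## 6 A Single-Chain Scheme with the Optimal Exponent

In the `Chi-squared` flow, a slow mode $\mu\ll\gamma^2$ decays at rate about $\mu/\gamma$. Thus $1/\gamma$ is the speed-up over MH. We now show that it is also the exponent in the cost of following the flow. The scheme runs an ordinary MH chain and gives signed weights to its iterates.

**Theorem 9.** *Let $\gamma\in(0,1]$, $t\ge0$ and $0<\delta\le\gamma/2$. There are real numbers $c_0,\dots,c_K$, depending only on $\gamma,t,\delta$, such that for $\alpha=1/2$ and $s=1$,*

$$
K\le\frac{C(t+\log(1/\delta))}\gamma,\qquad\sum_k|c_k|\le\delta^{-C/\gamma},\qquad\max_{\mu\in[0,2]}\Big|\Phi_t(\mu)-\sum_kc_k(1-\mu)^k\Big|\le\delta.\tag{11}
$$

*Consequently, for every target, every initial distribution and every $|h|\le1$, the MH chain $(X_k)$ started from $p(0)$ and the `Chi-squared` flow satisfy*

$$
\Big|\mathbb E\sum_kc_kh(X_k)-\sum_xh_xp_x(t)\Big|\le\delta\,\|r(0)\|_{L^2(\pi)} .
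$$

The weights are constructed in Appendix B. The last inequality follows from the spectral theorem, because the law of $X_k$ has density $(I+Q)^kr(0)$ with respect to $\pi$.

**Corollary 10.** *Let $\mathcal Q(\gamma,\delta)$ be the worst-case number of queries needed to follow the `Chi-squared` flow to error $\delta$. The worst case is over all $V$ and $q$, all targets with $\max\pi\le4\min\pi$, and all $t\le1/\delta$ with $p(t)\ge0$. For $0<\gamma\le1/10$ and $0<\delta\le\gamma^C$,*

$$
\delta^{-c/\gamma}\le\mathcal Q(\gamma,\delta)\le\delta^{-C/\gamma}.
$$

**Proof.** For the lower bound, take $m=\lfloor\log(1/\delta)/(4\gamma)\rfloor$ in Theorem 3. If $C$ is large, then $m$ is large, $2m\le1/\delta$, and both $m^{-18}$ and $e^{-2\gamma m}$ are at least $\sqrt\delta$. The theorem gives at least $e^{m/4}$ queries.

For the upper bound, let $v_x=np_x(t)$ and

$$
\tilde v_x=\mathbb E\Big[\sum_kc_k\,\pi_x/\pi_{X_k}\ \Big|\ X_0=x\Big].
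$$

Since $\|r(0)\|_{L^2(\pi)}\le2$, (11) gives $\langle1,|v-\tilde v|\rangle\le2\delta$. Also $\|v\|^2\le64$.

Estimate $\tilde v_x$ from $\delta^{-C/\gamma}$ independent MH runs, and clip the result to $[0,1/\delta]$ to obtain $\hat v_x$. Because $\langle1,(v-1/\delta)_+\rangle\le\delta\|v\|^2$, we have $\langle1,\mathbb E|\hat v-v|\rangle\le C\delta$.

Now propose a uniform $x$ and accept it with probability $\delta\hat v_x$, making at most $\lceil\delta^{-2}\rceil$ independent trials. The output law is within $C\delta$ of $p(t)$. Replacing $\delta$ by $\delta^2$ completes the proof. ∎

## 7 Discussions

Adding momentum to the MH gradient flow changes its computational complexity. One walker follows the gradient flow. The accelerated flows can perform arbitrary quantum computations, even while they remain positive and close to a rapidly mixing target. The need to touch almost every state is therefore a worst-case property of the flows themselves, and no change of particle scheme removes it.

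The results have three limitations. They concern the distribution at intermediate times, so they do not exclude a sampler that reaches $\pi$ quickly along a different path. They assume constant damping and no restarts. The hard targets are random or encode circuits, and we prove no hardness for nearest-neighbor Ising models.

It would be useful to identify structured targets for which the flows can be followed efficiently. It also remains open whether the three nonlinear flows can be simulated in quantum polynomial time, and whether similar lower bounds hold for accelerated Wasserstein flows on $\mathbb R^d$.

## Appendix A. Proof of Theorem 1

**Step 1: expansion in $\varepsilon$.** Write $z_x=(u_x,\psi_x)$ with $u=r-1$. For the target (5),

$$
Q_{xy}=q_{xy}(1-\beta_{xy}),\qquad\beta_{xy}=\frac{\varepsilon(1-f_x)(1+f_y)}{2(1+\varepsilon)}\qquad(x\ne y).
$$

Using $\sum_yq_{xy}=1$, equation (1) takes the form

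$$
\dot z_x=(Az)_x+\sum_yq_{xy}F(z_x,z_y,\beta_{xy}),\tag{12}
$$

where $A$ is the operator in (3). The function $F$ of five scalar variables depends only on the choice of flow. It is holomorphic and bounded on the complex polydisc of radius $1/2$, and its Taylor series starts at degree two. By Cauchy's estimates, its coefficients of degree $j$ have absolute sum at most $C_F^j$, for a constant $C_F\ge1$.

Expand $\beta=\sum_{k\ge1}\varepsilon^k\beta^{(k)}$ and $z(0)=\sum_{k\ge1}\varepsilon^k\zeta^{(k)}$, using $r(0)=1/(1-\varepsilon f)$. All these coefficients are bounded by $2$ and have degree at most two in $\xi$. Define recursively

$$
\dot z^{(k)}=Az^{(k)}+N^{(k)},\qquad z^{(k)}(0)=\zeta^{(k)},
$$

where $N^{(k)}$ is the coefficient of $\varepsilon^k$ in the nonlinear term of (12) after substituting $z=\sum_j\varepsilon^jz^{(j)}$. It involves only coefficients of order below $k$. In particular $N^{(1)}=0$, and the first component of $z^{(1)}(t)$ is $\Phi_t(\Lambda)f$.

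By induction, the coordinates of $z^{(k)}_x(t)$ and $N^{(k)}_x(t)$ are polynomials in $\xi$ of degree at most $2k$.

**Step 2: second moments.** Assume for now that the signs are independent, and write $\|\cdot\|_p$ for the $L^p$ norm over $\xi$. The recursion commutes with left translations. By stationarity, the law of $z^{(k)}_x(t)$ does not depend on $x$. Its second moment at one state therefore equals the average of that moment over all states. This allows us to use the $\ell^2$ bound on $e^{tA}$ at individual states.

Let $a_k=\max\{2,\sup_{t\le T}\|z_x^{(k)}(t)\|_2\}$. Hypercontractivity states that $\|P\|_p\le(p-1)^{d/2}\|P\|_2$ for $p\ge2$ and every polynomial $P$ of degree at most $d$ in independent uniform signs (O'Donnell, 2014, Theorem 9.21).

Consider a product of coefficients of orders $k_1,\dots,k_j$ with sum $k$. Apply Hölder's inequality with exponents $p_i=2k/k_i$, and note that $p_i-1\le(k/k_i)^2$. The $L^2$ norm of the product is then at most

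$$
\prod_i(k/k_i)^{2k_i}a_{k_i}=k^{2k}\prod_id_{k_i},\qquad d_k:=a_k/k^{2k}.
$$

It follows that $\|N^{(k)}_x(t)\|_2\le k^{2k}S_k$, where

$$
S_k=\sum_{j\ge2}C_F^j\sum_{k_1+\dots+k_j=k}d_{k_1}\cdots d_{k_j}.
$$

Duhamel's formula and $\|e^{tA}\|\le CT$ give $d_k\le B(1+S_k)$, with $B=CT^2\ge1$.

Put $y=1/(4BC_F^2)$ and $\omega=y/(4B)$. We claim that $\sum_{k\le J}d_k\omega^k\le y$ for every $J$. If this holds for $J-1$, then

$$
\sum_{k\le J}S_k\omega^k\le\sum_{j\ge2}(C_Fy)^j\le\frac y{2B},\qquad\text{so}\qquad\sum_{k\le J}d_k\omega^k\le2B\omega+\frac y2=y.
$$

The claim follows by induction, and $d_k,S_k\le\omega^{-k}$. Therefore

$$
\|\dot z_x^{(k)}(t)\|_2\le(CT^4k^2)^k.\tag{13}
$$

**Step 3: uniform bounds.** Let $K=\lceil C'T\rceil$, with $C'$ chosen in Step 4. Let $\ell$ be the smallest even integer with $\ell\ge\log_2n$, and put $Y_k=\max_x\sup_{t\le T}|z_x^{(k)}(t)|$. We have

$$
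\sup_{t\le T}|z_x^{(k)}(t)|\le2+\int_0^T|\dot z_x^{(k)}(t)|\,dt .
$$

Minkowski's inequality, hypercontractivity, (13) and $n^{1/\ell}\le2$ give

$$
\|Y_k\|_\ell\le(C\ell T^5k^2)^k .
$$

For $k\le K$, this estimate uses the law of $\xi$ only through the $\ell$-th moments of polynomials of degree at most $2K$. Those moments are unchanged if the signs are merely $2K\ell$-wise independent.

By Markov's inequality, $Y_k$ exceeds $4^k$ times this bound with probability at most $4^{-k\ell}$. These probabilities sum to at most $1/n$. If $C_0$ is large, then outside this exceptional event,

$$
Y_k\le(R/16)^k\qquad(1\le k\le K).\tag{14}
$$

**Step 4: the remainder.** Assume (14), and put $Z(w)=\sum_{k\le K}w^kz^{(k)}$. For complex $|w|\le1/R$ we have $|Z_x(w)|\le1/15$ and $|\beta_{xy}(w)|\le1/4$. The nonlinear term of (12), evaluated at $Z(w)$ and $\beta(w)$, is thus holomorphic in $w$ and bounded by $C$. Its Taylor coefficients up to order $K$ are the $N^{(k)}$.

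By Cauchy's estimates, $Z(\varepsilon)$ satisfies (12) with an error of at most $C(R\varepsilon)^{K+1}$ at every state. The error in the initial data obeys the same bound.

The right side of (12) is $C$-Lipschitz in the maximum norm on $\{\max_x|z_x|\le1/4\}$. While the solution remains in this set, Gronwall's inequality gives

$$
\max_x|z_x(t)-Z_x(\varepsilon)(t)|\le Ce^{CT}(R\varepsilon)^{K+1}\le(R\varepsilon)^2/16 .
$$

The last step uses $R\varepsilon\le1/2$ and fixes $C'$. In particular $\max_x|z_x|\le1/15+1/64<1/4$, so the solution exists on all of $[0,T]$.

Together with (14), this yields

$$
|u_x-\varepsilon(\Phi_t(\Lambda)f)_x|\le(R\varepsilon)^2/8,\qquad|u_x|\le R\varepsilon/8 .
$$

Substitution in $np=(1-\varepsilon f)(1+u)$ proves (7). ∎

## Appendix B. Proof of (11)

Let $J=\lceil C_2\log(1/\delta)\rceil$, with $C_2$ a large constant.

**Short times: $t\le8J/\gamma$.** The function $\Phi_t$ is entire. Its differential equation gives $|\Phi_t(\mu)|\le Ce^{Ct}$ for $|1-\mu|\le2$. Its Taylor coefficients in $1-\mu$ are therefore bounded by $Ce^{Ct}2^{-k}$. Truncation at degree $C(t+\log(1/\delta))$ proves (11).

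**Long times: $t>8J/\gamma$.** Put $\tau=t/(\gamma J)>8/\gamma^2$ and $y=1-e^{-\tau\mu}$. With $\nu_\pm=(\gamma\pm\sqrt{\gamma^2-4\mu})/2$,

$$
\Phi_t(\mu)=e^{-\nu_-t}+(\nu_--\mu)\frac{e^{-\nu_-t}-e^{-\nu_+t}}{\nu_+-\nu_-}.
$$

We use three consequences of this formula.

- For complex $|\mu|\le\gamma^2/8$, we have $|\nu_+-\nu_-|\ge\gamma/2$, $\mathrm{Re}\,\nu_+\ge\gamma/2$ and $\nu_-=\mu/\nu_+$. Hence $|\Phi_t(\mu)|\le Ce^{2t|\mu|/\gamma}$.
- For real $\mu\in[0,\gamma^2/8]$, we have $\nu_\pm\ge\mu/\gamma$. Hence $|\Phi_t(\mu)|\le Ce^{-t\mu/\gamma}$.
- For $\mu\in[\gamma^2/8,2]$, both roots have real part at least $\gamma/8$. Hence $|\Phi_t(\mu)|\le C(1+t)e^{-\gamma t/8}\le(C/\gamma)e^{-J/2}$.

The last two bounds show that $|\Phi_t(\mu)|\le(C/\gamma)e^{-J/8}\le\delta/8$ whenever $\mu\in[0,2]$ and $y\ge1/8$.

By the first bound, $\Phi_t$ is a holomorphic function of $y$ on $|y|\le1/2$, bounded there by $Ce^{2J}$. Let $P(y)$ be its Taylor polynomial of degree $5J$. Then $|P-\Phi_t|\le Ce^{2J}2^{-5J}\le\delta/8$ on $[0,1/4]$, and the coefficients of $P$ have absolute sum at most $e^{CJ}$.

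Let $\chi(y)=\mathbb P(\mathrm{Bin}(J',y)\le J'/5)$, where $J'$ is a sufficiently large constant multiple of $J$. This polynomial takes values in $[0,1]$ on $[0,1]$. By Hoeffding's inequality, $1-\chi\le\delta/8$ on $[0,1/8]$ and $\chi|P|\le\delta/8$ on $[1/4,1]$. Considering the ranges $y\le1/8$, $1/8\le y\le1/4$ and $y\ge1/4$ separately gives

$$
|\chi P-\Phi_t|\le\delta/2\qquad\text{for all }\mu\in[0,2].
$$

As a polynomial in $e^{-\tau\mu}$, the function $\chi P$ has degree at most $CJ$ and coefficients of absolute sum at most $e^{CJ}$. Finally,

$$
e^{-j\tau\mu}=\sum_{k\ge0}e^{-j\tau}\frac{(j\tau)^k}{k!}(1-\mu)^k,\qquad j\tau\le Ct/\gamma .
$$

Truncating these Poisson sums at a sufficiently large multiple of $t/\gamma+J$ costs at most $\delta/2$ in total. This proves (11). ∎

## References

S. Aaronson. BQP and the polynomial hierarchy. *STOC*, 2010.

S. Aaronson and L. Chen. Complexity-theoretic foundations of quantum supremacy experiments. *CCC*, 2017.

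D. Aharonov. A simple proof that Toffoli and Hadamard are quantum universal. arXiv:quant-ph/0301040, 2003.

R. Babbush, D. W. Berry, R. Kothari, R. D. Somma and N. Wiebe. Exponential quantum speedup in simulating coupled classical oscillators. *Phys. Rev. X*, 13:041041, 2023.

R. Barboni, S. Grazzi and G. Zanella. Hamiltonian dynamics for sampling on discrete spaces. arXiv:2608.17961, 2026.

N. Burq and N. Tzvetkov. Random data Cauchy theory for supercritical wave equations I: local theory. *Invent. Math.*, 173:449–475, 2008.

P. C. S. Costa, S. Jordan and A. Ostrander. Quantum algorithm for simulating the wave equation. *Phys. Rev. A*, 99:012323, 2019.

Y. Deng and Z. Hani. On the derivation of the wave kinetic equation for NLS. *Forum Math. Pi*, 9:e6, 2021.

P. Diaconis, S. Holmes and R. M. Neal. Analysis of a nonreversible Markov chain sampler. *Ann. Appl. Probab.*, 10:726–752, 2000.

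R. P. Feynman. Quantum mechanical computers. *Optics News*, 11(2):11–20, 1985.

A. Gilyén, Y. Su, G. H. Low and N. Wiebe. Quantum singular value transformation and beyond. *STOC*, 2019.

E. Jansson, M. Schauer, R. Seyer and A. Sharma. Creating non-reversible rejection-free samplers by rebalancing skew-balanced Markov jump processes. arXiv:2504.12190, 2025.

D. Janzing and P. Wocjan. BQP-complete problems concerning mixing properties of classical random walks on sparse graphs. arXiv:quant-ph/0610235, 2006.

J. Lu. A sharp hypocoercive entropy decay estimate for underdamped Langevin dynamics. arXiv:2605.01933, 2026.

J. Maas. Gradient flows of the entropy for finite Markov chains. *J. Funct. Anal.*, 261:2250–2292, 2011.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

A. Peres. Reversible logic and quantum computers. *Phys. Rev. A*, 32:3266–3276, 1985.

W. Su, S. Boyd and E. J. Candès. A differential equation for modeling Nesterov's accelerated gradient method: theory and insights. *J. Mach. Learn. Res.*, 17(153):1–43, 2016.

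M. Szegedy. Quantum speed-up of Markov chain based algorithms. *FOCS*, 2004.

A. Taghvaei and P. Mehta. Accelerated flow for probability distributions. *ICML*, 2019.

Y. Wang and W. Li. Accelerated information gradient flow. *J. Sci. Comput.*, 90:11, 2022.

B. Zhou, S. Liu, X. Zuo and W. Li. Accelerated Markov chain Monte Carlo algorithms on discrete states. arXiv:2505.12599, 2025.
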